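# Exact sampling with spike avalanches in the high-conductance limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaky integrate-and-fire (LIF) neurons in the high-conductance state are used as approximations to an abstract stochastic sampling neuron. We show that deterministic threshold neurons can instead be exact, and exponentially faster than this abstract model. We consider neurons that respond instantaneously, fire in cycles and receive exponentially distributed inhibition. Their spike avalanches are the clusters of a Monte Carlo algorithm. For a Boltzmann machine with nonnegative weights and Ising fields of at least $h>0$, one neuron per variable samples exactly. The relaxation time is $O(1+h^{-3})$ cycles, regardless of size, connectivity and coupling strength. On some of these targets, every exact sampler whose neurons fire one at a time with bounded intensity needs exponential time. Three neurons per variable sample every Boltzmann machine exactly, with polynomial relaxation time if its frustration is at most logarithmic. Conductance-based LIF neurons with exponential synapses, a suitable Poisson background and an inhibitory rhythm reproduce both networks to any accuracy.

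### Introduction

The neural sampling hypothesis reads spike patterns as samples from a distribution that encodes a belief. A binary random variable (RV) $z_k$ equals 1 if neuron $k$ has fired within the last $\tau_{\rm on}$. The standard target is the Boltzmann machine (BM)

$$p_B(z)\propto\exp\big(z^{\mathsf T}Wz/2+z^{\mathsf T}b\big),\qquad z\in\{0,1\}^K, \tag{1}$$

where $W$ is symmetric with zero diagonal. Buesing et al. [2] proved that abstract neurons with firing intensity $\tau_{\rm on}^{-1}\exp(b_k+\sum_jW_{kj}z_j)$ and refractory time $\tau_{\rm on}$ sample from (1). A recent extension covers count variables [3].

Petrovici et al. [1] approximated this model with deterministic LIF neurons in the high-conductance state (HCS), where the membrane follows its input almost instantaneously. Two problems remain. First, their networks have a systematic error, which grows as strong coupling synchronizes the spikes. Second, even the abstract model changes one RV at a time and can remain trapped in one mode. Synaptic depression [4] and background oscillations [5] alleviate trapping in simulations, but do not come with guarantees of exactness or speed.

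The aim of this letter is to show that the fast response of the HCS addresses both problems. It lets a spike trigger further spikes at once, producing an avalanche [6]. If the distance to threshold is exponentially distributed, an input of size $U$ fires its target with probability $1-e^{-U}$. This is the bond probability of the cluster algorithms of Swendsen and Wang [7] and Wolff [8]. Synchronous firing can therefore perform exact collective updates.

We first construct an exact sampler with one neuron per RV for BMs with nonnegative weights and positive fields. We bound its relaxation time uniformly in size and weights, and separate it from stochastic neurons of bounded intensity. We then treat arbitrary BMs with three neurons per RV, and finally return to LIF neurons with finite conductance.

### Avalanches in the high-conductance state

Consider the neuron of [1], $C_m\dot u=\sum_ig_i(t)(E_i-u)$, with threshold $\vartheta$, a reset and a refractory time $\tau_{\rm ref}$. The sum includes the leak. For a fixed unit of current $I_0$, we write

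$$C_m\dot u=I_0D(t)+g_{\rm tot}(t)(\vartheta-u),\qquad D=\sum_i g_i\,(E_i-\vartheta)/I_0 . \tag{2}$$

The drive $D$ is linear in the conductances. As $g_{\rm tot}\to\infty$, a nonrefractory neuron fires as soon as $D>0$.

An *avalanche network* consists of such ideal neurons, each firing at most once per cycle. Let $x_i^n\in\{0,1\}$ indicate a spike of neuron $i$ in cycle $n$. Its drive is

$$d_i=\beta_i+\sum_jF^1_{ij}x_j^{n-1}+\sum_jF^0_{ij}x_j^n-Y_i^n,\qquad F^0_{ij}\ge0 . \tag{3}$$

The background inhibitions $Y_i^n$ are independent exponential RVs of mean 1, or zero for noiseless neurons. A cycle starts from $x^n=0$. Neurons with $d_i>0$ fire, the drives are updated, and this repeats until no further neuron fires. Since $F^0\ge0$, the order is irrelevant. We take $\tau_{\rm on}$ to be one cycle, so the sample $z^n$ is the firing pattern of the visible neurons.

### Sampling with one neuron per variable

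Put $U=W/2$ and define the fields $h_k=b_k+\sum_jU_{kj}$. Then

$$p_B(z)\propto\exp\Big(\sum_kh_kz_k-\sum_{k<j}U_{kj}\,\mathbf 1[z_k\ne z_j]\Big). \tag{4}$$

We call a BM *attractive with margin $h$* if all $W_{kj}\ge0$ and all $h_k\ge h$. Consider $K$ neurons with drives

$$d_k=b_k+\tfrac12\sum_jW_{kj}\big(z_j^{n-1}+z_j^n\big)+M\big(1-z_k^{n-1}\big)-Y_k^n . \tag{5}$$

The first two terms are the abstract membrane potential of [2], with each postsynaptic potential (PSP) at half the height and twice the duration. We set $M=\infty$: a neuron that skipped a cycle always fires in the next one.

**Theorem 1.** *For every attractive BM with margin $h>0$, the states $z^n$ of network (5) form an ergodic Markov chain that is reversible with respect to $p_B$.*

The neurons that fire twice in a row form the avalanche, and all other RVs flip (see AI and AII). As a Markov chain, this is a cluster update grown from the external field, as in [9].

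The exponential background is necessary for (5). A single neuron has stationary odds $1/\Pr(Y\ge b)$, and these equal $e^b$ for all $b>0$ only for this law.

The ideal network needs no pacemaker. Let PSPs be rectangles of height $W_{kj}/2$ and length $2\tau_{\rm ref}$. Let each spike draw a new inhibition $Y_k$, and let a neuron fire by rebound after $2\tau_{\rm ref}$ of silence. From a silent start, all neurons fire at time 0. All later events then occur at multiples of $\tau_{\rm ref}$ and obey (5).

### Convergence towards stationarity

Let $\lambda_*$ be the largest modulus of a nontrivial eigenvalue of the chain, and let $t_{\rm rel}=1/(1-\lambda_*)$. In the stationary state, correlations between any two observables $n$ cycles apart are at most $e^{-n/t_{\rm rel}}$. From an initial state $z$, the total variation distance to $p_B$ after $n$ cycles is at most

$$\tfrac12\,p_B(z)^{-1/2}e^{-n/t_{\rm rel}} . \tag{6}$$

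**Theorem 2.** *For every attractive BM with margin $h>0$, network (5) satisfies*

$$t_{\rm rel}\le1+\frac{1500}{h}\,\min\{K,\ \coth^2(h/2)\}.$$

For fixed $h$, this is bounded over all sizes, graphs and weights (see AIII–AV). The initial transient can be longer. A silent network moves to the all-active state, which has probability at least $2^{-K}$, so (6) gives accuracy $\varepsilon$ after $O(t_{\rm rel}(K+\ln\varepsilon^{-1}))$ cycles.

The closest earlier bounds concern the Swendsen–Wang algorithm. Polynomial mixing was proved in [12] and extended to consistent fields in [13]. Chen et al. [14] obtained relaxation time $O((e^{U}\Delta)^{2/\delta^2})$ for coupling $U$, maximum degree $\Delta$ and $e^{-h}\le1-\delta$ with $\delta$ small. A faster zero-field sampler appears in [15]. Those bounds grow with size, or with degree and coupling, so densely connected networks need the uniform estimate proved here.

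**Theorem 3.** *Let $K$ be even, $W_{kj}=16/K$ for $k\neq j$, and $h_k=h\in(0,1]$. Consider any stationary spiking network, with any number of hidden neurons, whose visible state $z(t)$ has law $p_B$. Suppose that visible neurons never fire simultaneously and have conditional intensities at most $\nu$. Then $f=\mathbf 1[\sum_kz_k\le K/2]$ satisfies*

$$\operatorname{Corr}\big(f(z(0)),f(z(t))\big)\ge1-3\nu Kt\,e^{-0.8K}.$$

This covers the abstract model [2], with $\nu=e^9/\tau_{\rm on}$ (see AVI). For $h=1$, that model needs time $e^{\Omega(K)}$ to decorrelate, whereas network (5) needs $O(1)$ cycles. For $h=1/K$, both modes have probability of order one, and the comparison is $e^{\Omega(K)}$ against $O(K^2)$.

### Sampling from arbitrary Boltzmann machines

For weights and fields of either sign, we give each RV a noiseless visible neuron $Z_k$ and two hidden neurons $H_k^\pm$. Let

$$m_k=H_k^+-H_k^-+1-Z_k,$$

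evaluated on the spikes of the previous cycle. Before any input from the current cycle, the drives are

$$\begin{aligned}
Z_k:&\quad m_k-\tfrac12,\\
H_k^+:&\quad K^{-1}+(h_k)_+-M(1-m_k)-Y,\\
H_k^-:&\quad K^{-1}+(-h_k)_+-Mm_k-Y.
\end{aligned}\tag{7}$$

Each hidden neuron has its own background $Y$, and $M=1+\max_k(|h_k|+\sum_j|U_{kj}|)$. Within a cycle, $H_j^{\sigma'}$ excites $H_k^\sigma$ with weight $(\sigma\sigma'U_{kj})_+$.

The *frustration* of a BM is the least total weight of violated couplings and fields:

$$\Phi=\min_{\sigma\in\{\pm1\}^K}\Big[\sum_{k<j}(-\sigma_k\sigma_jU_{kj})_++\sum_k(-\sigma_kh_k)_+\Big].$$

**Theorem 4.** *For every BM and every initial pattern $x^0$, the visible states $(z^n)_{n\ge2}$ of network (7) form an ergodic Markov chain that is reversible with respect to $p_B$. Its relaxation time satisfies*

$$t_{\rm rel}\le2000\,K^2e^{2\Phi}.$$

The construction does not use the minimizing $\sigma$ (see AII and AIII).

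### Implementation with LIF neurons

We now return to (2), with exponentially decaying synaptic conductances of time constant $\tau_{\rm syn}$. We fix $C_m$, $\tau_{\rm syn}$, the leak, and potentials $E_{\rm inh}<\vartheta<E_{\rm exc}$. The reset and leak potentials lie in $[E_{\rm inh},\vartheta)$.

Besides recurrent synapses, some of which have an axonal delay, we use three inputs:

- a tonic conductance, which establishes the HCS;
- an inhibitory conductance that is released for a short window once per period $T$;
- for the noisy neurons, independent inhibitory Poisson spike trains of rate $1/\tau_{\rm syn}$ with independent, exponentially distributed weights.

**Theorem 5.** *Take the network of Theorem 1 or Theorem 4, and $\varepsilon\in(0,1)$. Let $\Lambda\ge2$ bound $K$, $1/\varepsilon$, $t_{\rm rel}$ and all $|b_k|$, $|W_{kj}|$. Put*

$$n_0=2+\big\lceil t_{\rm rel}\ln\big(1/(\varepsilon\min_zp_B(z))\big)\big\rceil .$$

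*There is such an LIF network with the same number of neurons, tonic conductance polynomial in $\Lambda$, and $T=O(\tau_{\rm syn}\ln\Lambda)$, with the following property. When it is started at rest, its visible firing pattern in every window $n\ge n_0$ has a law within total variation distance $\varepsilon$ of $p_B$.*

The proof couples the LIF and ideal networks over $n_0$ consecutive cycles, so it also transfers the dynamics (see AVII). The HCS enters through one requirement: an avalanche must finish before the PSPs decay and the background changes.

### Application to probabilistic inference

In the observation model of [1], evidence $y$ turns the prior (1) into the posterior with biases $b+y$. Network (7) therefore samples every such posterior exactly. For an attractive prior with margin $h>0$ and evidence $y\ge0$, network (5) suffices and retains the bound of Theorem 2.

Suppose next that the prior has zero fields and no frustration. Examples are ferromagnetic image priors and Hebbian memories $W_{kj}\propto a_ka_j+a'_ka'_j$ of two patterns $a,a'\in\{\pm1\}^K$, where one can take $\sigma=a$. Comparing $\sigma$ with $-\sigma$ shows that the posterior has $\Phi\le\|y\|_1/2$. Hence

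$$t_{\rm rel}\le2000K^2e^{\|y\|_1}$$

for arbitrary, even contradictory, evidence and for modes of any depth.

### Discussion

We have shown that ideal threshold neurons can sample exactly, and that their synchronous firing can give an exponential advantage over exact samplers with bounded firing intensity. This identifies a computational role for the HCS beyond shaping the activation function: it lets a whole cluster of RVs be updated in one event.

Several restrictions apply. We use symmetric target weights, firing in cycles, and an exponential background in place of the Gaussian one of [1]. Exactness holds in the ideal limit, while finite conductance gives the controlled error of Theorem 5. Theorem 3 concerns exact samplers and does not cover the approximate networks of [1].

For strongly frustrated targets, including generic memories of three or more patterns, we prove exactness but no useful speed bound. Some restriction is expected, since efficient sampling of all BMs would imply NP = RP [16], and ferromagnets with arbitrary fields are #BIS-hard [21]. We have not optimized the constants. Uncoupled neurons with field $h$ have $t_{\rm rel}=1/(1-e^{-h})$, and we do not know whether excitatory coupling at fixed margin can exceed this value.

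## APPENDIX

### Appendix I: Avalanches as percolation clusters

The following equivalence is known from epidemics and influence propagation [11].

**Lemma 1.** *Let neurons have drives $a_i+\sum_jF_{ij}x_j-Y_i$, with $a_i\ge0$, $F$ symmetric and nonnegative, and independent $Y_i\sim{\rm Exp}(1)$. Independently open each edge $\{i,j\}$ with probability $1-e^{-F_{ij}}$ and seed each vertex with probability $1-e^{-a_i}$. The set of neurons that fire has the same law as the union of the clusters containing a seed.*

*Proof.* Deliver the inputs $a_i$, and then the PSPs from fired to unfired neurons, one at a time. Given the history, the distances to threshold of the unfired neurons are independent ${\rm Exp}(1)$ variables, by memorylessness. An input of size $a$ thus fires its target with probability $1-e^{-a}$. Each edge is used at most once, so this process is the exploration of the seeded clusters. ∎

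### Appendix II: Exactness

Write $\sigma_k=2z_k-1$. Choose $a_k(0),a_k(1)\ge0$ with $a_k(1)-a_k(0)=h_k$. The *cluster chain* $P$ has two steps.

1. Open each edge $e=\{k,j\}$ with $\sigma_k\sigma_jU_e>0$ independently with probability $p_e=1-e^{-|U_e|}$. Call the set of open edges $\omega$.
2. Flip each cluster $A$ of $\omega$ independently with probability $\exp(-\sum_{k\in A}a_k(z_k))$.

If $z\sim p_B$, then by (4) the pair $(z,\omega)$ has the Edwards–Sokal law [10], proportional to

$$e^{\sum_kh_kz_k}\prod_{e\notin\omega}(1-p_e)\prod_{e=\{k,j\}\in\omega}p_e\,\mathbf 1[\sigma_k\sigma_jU_e>0]. \tag{8}$$

Given $\omega$, the clusters are independent. Each has two complementary states, with weights $\exp(\sum_{k\in A}h_kz_k)$. The product of weight and flip probability is $\exp(-\sum_{k\in A}a_k(0))$ in both states. Step 2 is therefore reversible given $\omega$. Averaging over $\omega$ shows that $P$ is reversible with respect to $p_B$.

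*Proof of Theorem 1.* Let the previously silent neurons fire first. Every neuron $j$ then contributes $U_{kj}$ to (5), and a further $U_{kj}$ if it fires for the second time in a row. A previously active neuron thus has drive

$$h_k+\sum_{j\ \text{fired again}}U_{kj}-Y_k .$$

It keeps its value if it fires, and all other RVs flip. By Lemma 1, this is $P$ with $a_k(1)=h_k$ and $a_k(0)=0$. The all-active state is reached in one step from every state, including itself, with positive probability. Together with reversibility, this gives ergodicity. ∎

*Exactness in Theorem 4.* If $m_k\ge1$, then $Z_k$ fires and $H_k^-$ cannot, so the next value of $m_k$ is $H_k^+$. If $m_k\le0$, neither $Z_k$ nor $H_k^+$ fires, so the next value is $1-H_k^-$.

From cycle 2 on, we therefore have $m_k=z_k^n\in\{0,1\}$. Of the two hidden neurons, only $H_k^{\sigma_k}$ can fire, and $z_k^{n+1}=z_k^n$ exactly when it does. By Lemma 1, this is $P$ with $a_k(z_k)=K^{-1}+(\sigma_kh_k)_+$. Every transition has positive probability, through $\omega=\emptyset$. ∎

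### Appendix III: Derivation of the relaxation times

Fix a function $f(z)$. Given $\omega$, let $\chi_A$ be the state of cluster $A$, normalized to mean 0 and variance 1. Expand

$$f=\sum_S\hat f(S)\prod_{A\in S}\chi_A,$$

where $S$ runs over sets of clusters and the coefficients depend on $\omega$. Put

$$\bar f(\omega)=\hat f(\emptyset)=\mathbb E[f\mid\omega],\qquad V_A=\hat f(\{A\})^2+\sum_{B\ne A}\hat f(\{A,B\})^2 .$$

Step 2 multiplies $\chi_A$ by $\kappa_A$, which is one minus the sum of the two flip probabilities of $A$. Hence

$$\langle f,Pf\rangle=\mathbb E\sum_S\hat f(S)^2\prod_{A\in S}\kappa_A . \tag{9}$$

Let $\mathcal E=\langle f,(1-P)f\rangle$. Since $1-\prod_{B\in S}\kappa_B\ge1-|\kappa_A|$ for each $A\in S$,

$$\mathbb E\operatorname{Var}(f\mid\omega)\le\frac{\mathcal E}{\min_A(1-|\kappa_A|)},\qquad\mathbb E\sum_A(1-|\kappa_A|)V_A\le2\mathcal E . \tag{10}$$

The minimum ranges over all possible clusters. It remains to bound $\operatorname{Var}\bar f$.

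Assume $U\ge0$ and $h_k\ge h\ge0$, and write $\lambda_A=\exp(-\sum_{k\in A}h_k)$. By (8), the law of $\omega$ is

$$\phi(\omega)\propto\prod_{e\in\omega}\frac{p_e}{1-p_e}\prod_A(1+\lambda_A).$$

Given $\omega$, cluster $A$ has value 0 with probability $q_A=\lambda_A/(1+\lambda_A)\le\frac12$.

**Proposition.** *Under these assumptions, let $L=\min\{K,\coth^2(h/2)\}$, with $L=K$ if $h=0$. Then*

$$\operatorname{Var}\bar f\le700\,L\,\mathcal V,\qquad\mathcal V=\mathbb E\sum_A|A|\,q_AV_A .$$

We prove this in AIV and AV.

*Proof of Theorem 2.* Here $\kappa_A=-\lambda_A$. The inequality $xe^{-x}\le1-e^{-x}$ gives

$$|A|q_A\le|A|e^{-h|A|}\le(1-\lambda_A)/h .$$

Thus $\mathcal V\le2\mathcal E/h$ by (10). Using $1/(1-e^{-h})\le1+1/h$, we obtain

$$\operatorname{Var}f\le(1+1/h+1400L/h)\,\mathcal E .$$

Since $L\ge1$, this gives the required bound on the second eigenvalue. By (9), all eigenvalues are at least $-e^{-h}$, which controls the other end of the spectrum. ∎

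*The bound in Theorem 4.* The chain is covariant under relabelings $z_k\mapsto1-z_k$. We may therefore assume that $\sigma\equiv1$ attains $\Phi$.

Suppose first that $\Phi=0$. Then $\kappa_A=1-e^{-|A|/K}(1+\lambda_A)$, so

$$1-\kappa_A\ge e^{-1},\qquad1+\kappa_A\ge2(1-e^{-|A|/K})\ge|A|/K .$$

Hence $1-|\kappa_A|\ge|A|/(eK)$, and (10) gives $\mathcal V\le eK\mathcal E$. The Proposition yields $\operatorname{Var}f\le701eK^2\mathcal E\le2000K^2\mathcal E$.

In general, let $p^0$, $P^0$ and $\mathcal E^0$ belong to the model in which all negative $U_e$ and $h_k$ are replaced by zero. For some constant $c$, we have $ce^{-\Phi}\le p_B/p^0\le c$. With probability at least $e^{-\Phi}$, none of the removed terms opens an edge or creates a seed. Thus $P\ge e^{-\Phi}P^0$ entrywise.

It follows that $\operatorname{Var}_{p_B}f\le c\operatorname{Var}_{p^0}f$ and $\mathcal E\ge ce^{-2\Phi}\mathcal E^0$, so $\operatorname{Var}_{p_B}f\le2000K^2e^{2\Phi}\mathcal E$.

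Finally, $\kappa_A\ge1-2e^{-1/K}\ge-1+1/K$ for every BM. By (9), all eigenvalues are at least $-1+1/K$. ∎

### Appendix IV: The effect of a single bond

We keep the assumptions of the Proposition. Write $\nabla_e\bar f(\omega)=\bar f(\omega\cup e)-\bar f(\omega)$. This vanishes unless $e$ joins two distinct clusters $A,B$. In that case,

$$|\nabla_e\bar f|\le\sqrt5\,\big(\sqrt{q_AV_A}+\sqrt{q_BV_B}\big). \tag{11}$$

Indeed, adding $e$ conditions on $z_A=z_B$, an event of conditional probability at least $\frac12$. Put $c_A=\sqrt{q_A(1-q_A)}$, and orient $\chi_A$ to be positive when $z_A=0$. Then

$$\mathbf 1[z_A\ne z_B]=\text{const}+(1-2q_B)c_A\chi_A+(1-2q_A)c_B\chi_B-2c_Ac_B\chi_A\chi_B .$$

Since $2c_Ac_B\le(c_A+c_B)/2$, we get

$$|\nabla_e\bar f|\le2\sum_{C\in\{A,B\}}c_C\Big(|\hat f(\{C\})|+\tfrac12|\hat f(\{A,B\})|\Big).$$

Cauchy–Schwarz gives (11).

Summing (11) over edges would count each cluster once per boundary edge. The next lemma removes this dependence on connectivity. For probabilities $r=(r_e)$, define

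$$\rho_A=\frac1{|A|}\sum_{e\ \text{leaving}\ A}r_e,\qquad\Gamma_e^r(\omega)=\sum_{A:\ e\ \text{leaves}\ A}\frac{q_AV_A}{(1+\rho_A)^2}.$$

Here $A$ runs over the clusters of $\omega$, and an edge leaves $A$ if exactly one endpoint lies in $A$.

**Lemma 2.** *Let $\zeta$ be any fixed edge set, and let $\xi$ contain each edge $e$ independently with probability $r_e$. Then, for every $e$,*

$$\big(\mathbb E|\nabla_e\bar f(\zeta\cup\xi)|\big)^2\le250\,\mathbb E\,\Gamma_e^r(\zeta\cup\xi).$$

*Proof.* Explore the cluster $A$ of a fixed vertex by testing edges from reached to unreached vertices. Start a product at 1. Multiply it by $\frac12$ for each open edge found, and by $e^{r_{e'}/2}$ for each closed edge $e'$ found. This is a supermartingale, because $(1-r)e^{r/2}+r/2\le1$ on $[0,1]$ and edges of $\zeta$ are always open.

The exploration finds $|A|-1$ open edges and finds every edge leaving $A$ closed. Hence

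$$\mathbb E\big[2\,(e^{\rho_A/2}/2)^{|A|}\big]\le1 .$$

By Markov's inequality, $\Pr(\rho_A\ge x)\le e^{-x/2}$ when $e^{x/2}\ge2$. Thus $\Pr(\rho_A\ge x)\le2e^{-x/2}$ for all $x\ge0$, and

$$\mathbb E(1+\rho_A)^2\le1+4\int_0^\infty(1+x)e^{-x/2}dx=25 .$$

Let $A$ be the cluster of one endpoint of $e$. Cauchy–Schwarz gives

$$\Big(\mathbb E\,\mathbf 1[e\text{ leaves }A]\sqrt{q_AV_A}\Big)^2\le25\,\mathbb E\,\frac{\mathbf 1[e\text{ leaves }A]\,q_AV_A}{(1+\rho_A)^2}.$$

Apply this to both endpoints, and use (11) with $(a+b)^2\le2a^2+2b^2$. ∎

### Appendix V: Proof of the Proposition

We use the subgraph expansion and path encoding of Jerrum and Sinclair [16], and their coupling to $\phi$ from [17,13]. Fields terminate paths, as in [18]; the marks that implement this are modeled on double random currents [22]. We combine the paths through Enflo's inequality [19], which is also applied to pairs of equilibrium samples in [20].

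**Subgraph expansion.** Put $t_e=\tanh(U_e/2)$, $s_v=\tanh(h_v/2)$ and $s=\tanh(h/2)$, so that $L=\min\{K,s^{-2}\}$. For an edge set $\eta$, let $\partial\eta$ be its set of odd-degree vertices. For a vertex set $X$, define

$$\mu^X(\eta)=\mathcal Z^{-1}\prod_{e\in\eta}t_e\prod_{v\in\partial\eta\triangle X}s_v ,$$

where $\mathcal Z$ makes $\mu=\mu^\emptyset$ a probability measure. Let $\xi$ contain each edge independently with probability $t_e$.

Under $\mu^X$, the weight of the event $\eta\cup\xi=\omega$ is

$$\mathcal Z^{-1}\prod_{e\in\omega}t_e\prod_{e\notin\omega}(1-t_e)\sum_{\eta\subseteq\omega}\ \prod_{v\in\partial\eta\triangle X}s_v .$$

The sets $\partial\eta$ that occur are those meeting every cluster evenly. Each occurs $2^{|\omega|-K+k(\omega)}$ times, where $k(\omega)$ is the number of clusters. Summing within cluster $A$ gives $\frac12(1+(-1)^{|X\cap A|}\lambda_A)\prod_{v\in A}(1+s_v)$. Since $2t_e/(1-t_e)=p_e/(1-p_e)$, the weight equals

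$$\phi(\omega)\prod_{A:\ |X\cap A|\ \text{odd}}\frac{1-\lambda_A}{1+\lambda_A}\ \le\ \phi(\omega). \tag{12}$$

In particular, $\eta\cup\xi\sim\phi$ when $\eta\sim\mu$, and every $\mu^X$ has total mass at most 1. Removing an edge $e$ and adding its endpoints to $X$ modulo 2 therefore gives

$$\sum_{\eta\ni e}\mu^X(\eta)\le t_e . \tag{13}$$

With $G(\eta)=\mathbb E_\xi\bar f(\eta\cup\xi)$, we have

$$\operatorname{Var}\bar f=\mathbb E\operatorname{Var}(\bar f\mid\eta)+\operatorname{Var}_\mu G . \tag{14}$$

**The first term.** Reveal $\xi$ in a fixed order $e_1,e_2,\dots$. Let $r^i$ equal $t$ on the edges after $e_i$ and zero elsewhere. The $i$th martingale increment has conditional variance

$$t_{e_i}(1-t_{e_i})\big(\mathbb E[\nabla_{e_i}\bar f\mid\text{past},\,e_i\notin\xi]\big)^2\le250\,t_{e_i}\,\mathbb E[\Gamma^{r^i}_{e_i}\mid\text{past}],$$

by Lemma 2.

Fix $\omega$ and a cluster $A$. As $i$ passes an edge leaving $A$, the quantity $\rho_A$ drops from $\rho+\delta$ to $\rho$, where $\delta=t_{e_i}/|A|\le1$. Moreover,

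$$\frac{t_{e_i}}{(1+\rho)^2}\le2|A|\Big(\frac1{1+\rho}-\frac1{1+\rho+\delta}\Big).$$

These terms telescope to at most $2|A|$. Hence

$$\mathbb E\operatorname{Var}(\bar f\mid\eta)\le500\,\mathcal V . \tag{15}$$

**The second term.** Put $Q_e=250\,t_e\,\mathbb E_\phi\Gamma_e^t$. Lemma 2, (12) and (13) give, for every $X$,

$$\sum_{\zeta\not\ni e}\ \sum_{\zeta'\ni e}\mu^X(\zeta)\,\mu^X(\zeta')\,\big(\nabla_eG(\zeta)\big)^2\le Q_e . \tag{16}$$

Since $\rho/(1+\rho)^2\le\frac14$, we also have

$$\sum_eQ_e\le\tfrac{250}4\,\mathcal V . \tag{17}$$

Consider two edge sets $\eta,\eta'$ with symmetric difference $\Delta$, and a set $\mathcal M$ of marked vertices. Define

$$w^X(\eta,\eta',\mathcal M)=\mathcal Z^{-2}\prod_{e\in\eta}t_e\prod_{e\in\eta'}t_e\prod_{v\in\partial\Delta}s_v\prod_{v\in\mathcal M\setminus\partial\Delta}s_v^2\prod_{v\notin\mathcal M}(1-s_v^2)$$

if $\partial\eta\triangle X$ and $\partial\eta'\triangle X$ both lie in $\mathcal M$, and $w^X=0$ otherwise. These weights have three properties:

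- Summing over $\mathcal M$ gives $\mu^X(\eta)\mu^X(\eta')$.
- Given $\eta,\eta'$, vertices are marked independently, each with probability at least $s^2$. All of $\partial\Delta$ is marked.
- The displayed product is unchanged when edges of $\Delta$ are moved between $\eta$ and $\eta'$.

For every $\Delta$, fix a decomposition into oriented simple cycles and oriented simple paths with endpoints in $\partial\Delta$. Cut these at all marked vertices. The resulting *pieces* are *closed* (cycles without marks) or *open* (segments between two marks, which may coincide).

Each piece $\gamma$ has $\partial\gamma\subseteq\mathcal M$. The switch $(\eta,\eta')\mapsto(\eta\triangle\gamma,\eta'\triangle\gamma)$ therefore preserves $w^\emptyset$ and the pieces. Each orbit of these switches is a discrete cube with constant weight, and its antipodal map exchanges $\eta$ and $\eta'$.

Enflo's inequality states that, for uniform $x$ on a cube and any function $F$,

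$$\mathbb E\big(F(x)-F(-x)\big)^2\le\sum_i\mathbb E\big(F(x)-F(x^{(i)})\big)^2,$$

where $x^{(i)}$ has coordinate $i$ flipped. In Fourier terms, it reads $\sum_{|S|\text{ odd}}\hat F(S)^2\le\sum_S|S|\hat F(S)^2$. Applying it to each orbit yields

$$\operatorname{Var}_\mu G\le\tfrac12\,\mathbb E_{w^\emptyset}\sum_\gamma\big(G(\eta)-G(\eta\triangle\gamma)\big)^2 . \tag{18}$$

*Open pieces.* Switch $\gamma$ one edge at a time, starting from its initial vertex. Of the two consecutive states of $\eta$ that differ at $e$, let $\zeta$ be the one without $e$. Cauchy–Schwarz bounds the summand in (18) by

$$|\gamma|\sum_{e\in\gamma}\big(\nabla_eG(\zeta)\big)^2.$$

Here $\zeta=\eta\triangle\gamma_0$, where $\gamma_0$ is the initial segment ending just before or just after $e$, at an endpoint $v$ of $e$. Put $\zeta'=\eta'\triangle\gamma_0$, which contains $e$. The initial vertex is marked, so

$$w^{\{v\}}(\zeta,\zeta',\mathcal M)=w^\emptyset(\eta,\eta',\mathcal M).$$

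For fixed $(e,v)$ this map is injective, since $\Delta$ and $\mathcal M$ are preserved and determine $\gamma_0$.

Now average over $\mathcal M$ at fixed $\zeta,\zeta'$. The piece through $e$ extends in each direction only up to the first mark. Its mean length is at most $1+2(1-s^2)/s^2$, and its length never exceeds $K$. The mean is thus at most $2L$. There are two choices of $v$, so by (16) the open pieces contribute at most $2L\sum_eQ_e$ to (18).

*Closed pieces.* Use the same bound with an arbitrary starting vertex $u$, and average over the $|\gamma|$ choices. This cancels the factor $|\gamma|$ and leaves

$$\sum_{u\in\gamma}\sum_{e\in\gamma}\big(\nabla_eG(\zeta)\big)^2.$$

We estimate the contribution in two ways.

For fixed $(e,v,u)$, the map above is injective and carries $w^\emptyset$ to $w^{\{u\}\triangle\{v\}}$. By (16), the contribution to (18) is at most $K\sum_eQ_e$.

Alternatively, if $s>0$, add a mark at $u$. Since $u\notin\mathcal M$,

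$$w^{\{v\}}(\zeta,\zeta',\mathcal M\cup\{u\})\ge s^2\,w^\emptyset(\eta,\eta',\mathcal M).$$

The vertex $u$ can be recovered as the only mark on the cycle through $e$. For fixed $(e,v)$, the map is therefore injective jointly in $(\eta,\eta',\mathcal M,u)$. The contribution is at most $s^{-2}\sum_eQ_e$.

Closed pieces thus contribute at most $L\sum_eQ_e$. By (17),

$$\operatorname{Var}_\mu G\le3L\sum_eQ_e\le188\,L\,\mathcal V .$$

Together with (14), (15) and $L\ge1$, this proves the Proposition. ∎

### Appendix VI: Lower bound for neurons that fire one at a time

Write $|z|=\sum_kz_k$, $S=\{|z|\le K/2\}$ and $S_0=\{|z|=K/2\}$. Here $U_{kj}=8/K$. Comparing with the silent state in (4) gives

$$\frac{p_B(S_0)}{p_B(S)}\le2^Ke^{hK/2-2K}\le e^{-0.8K}.$$

The global flip shows that $p_B(S\setminus S_0)\le p_B(S^c)$. Together, these inequalities imply $p_B(S^c)\ge\frac13$.

The process can leave $S$ only through a visible spike emitted while its state is in $S_0$. By stationarity, the expected number of such spikes in $(0,t]$ is at most $\nu Kt\,p_B(S_0)$. Hence

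$$1-\operatorname{Corr}=\frac{\Pr(z(0)\in S,\ z(t)\notin S)}{p_B(S)\,p_B(S^c)}\le3\nu Kt\,e^{-0.8K}.$$

This proves Theorem 3. For the abstract model, $b_k+\sum_jW_{kj}z_j\le h+8\le9$, which gives the stated value of $\nu$. ∎

### Appendix VII: Translation to finite conductance

**Parameters.** Measure time in units of $\tau_{\rm syn}$. In network (5), use the finite value $M=\max_k|b_k|+\ln(4Kn_0/\varepsilon)$. Over $n_0$ cycles, it agrees with $M=\infty$ except with probability $\varepsilon/4$.

Both networks now have the form (3), with $N\le3K$ neurons. Let $B$ be the maximum of 1 and all $|\beta_i|+\sum_j(F^0_{ij}+|F^1_{ij}|)$. Set

$$\delta=\frac{\varepsilon}{48Nn_0},\qquad w=\frac{\delta^2}{B},\qquad T=w+\ln\frac1w .$$

The windows are $[nT,nT+w)$ for $n\ge1$. We put $x^0=0$ and choose any $\tau_{\rm ref}\in[w,T-w]$.

By (2), a synapse can add to $D$ a jump of either sign and any size, which then decays as $e^{-t}$. We use jumps $F^0_{ij}$ without delay and jumps $F^1_{ij}$ with delay $T-w$. Background spikes arrive at rate 1 and subtract independent ${\rm Exp}(1)$ amounts.

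The tonic excitatory and inhibitory conductances, together with the leak, are chosen to contribute $\beta_i$ to $D$ and at least $g_0$ to $g_{\rm tot}$. The rhythm contributes $-2B$ outside the windows and zero inside them.

**The membrane.** The potential stays in $[E_{\rm inh},\vartheta]$. Equation (2) has two consequences. No spike occurs while $D\le0$. If $D\ge\delta$ persists, a nonrefractory neuron fires within

$$\ell=\frac{C_m}{g_0}\ln\Big(1+\frac{g_0(\vartheta-E_{\rm inh})}{I_0\delta}\Big).$$

We choose $g_0$ so that $N\ell<w$.

By induction in time, each neuron fires only inside windows, and at most once per window. Indeed, arrivals at a recurrent synapse are then at least $T-w$ apart. The drive without the rhythm is thus at most $B/(1-w)\le2B$.

**The drive in one window.** The arrivals represented in (3) have age at most $2w$, so their decay changes the drive by at most $2wB$. All older arrivals contribute at most $Bw/(1-w)\le2wB$ in absolute value. The total recurrent error is at most $4\delta^2\le\delta$.

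The background accumulated since the end of the preceding window has, at time $nT$, the Laplace transform

$$\exp\Big(-\int_0^{T-w}\frac{\alpha e^{-t}}{1+\alpha e^{-t}}\,dt\Big)=w+\frac{1-w}{1+\alpha}.$$

Except with probability $w$, it can therefore be coupled to equal an ${\rm Exp}(1)$ variable $Y_i^n$. These variables are independent of each other and of the history up to the end of the preceding window.

Three further events can disturb the background:

- A new spike arrives during the window, with probability at most $w$.
- The older background, whose mean is at most $w$, exceeds $\delta$. This has probability at most $\delta$.
- The decay $wY_i^n$ exceeds $\delta$, with probability at most $\delta$.

Outside an event of probability $4N\delta$, we thus have $|D_i-d_i|\le3\delta$ throughout the window for all $i$. Here $d_i$ is (3), evaluated on the spikes of the LIF network.

**The avalanche in one window.** Let $\mathcal A^-$ and $\mathcal A^+$ be the ideal avalanches with firing rules $d_i>4\delta$ and $d_i>-4\delta$, respectively. By induction over spike times, the LIF spikes lie in $\mathcal A^+$.

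Since $d_i$ never decreases within a window, generation $j$ of $\mathcal A^-$ has fired by time $nT+j\ell$. There are at most $N$ generations, so the LIF spikes include $\mathcal A^-$. The ideal avalanche also lies between $\mathcal A^-$ and $\mathcal A^+$.

These two sets coincide unless some neuron $i\notin\mathcal A^-$ has drive in $(-4\delta,4\delta]$ after $\mathcal A^-$ has fired. This is impossible for a noiseless neuron, whose drive has modulus at least $\frac12$.

For a noisy neuron $i\notin\mathcal A^-$, the set $\mathcal A^-$ equals the avalanche computed without $i$, which is independent of $Y_i^n$. The exceptional event thus requires $Y_i^n$ to lie in an independent interval of length $8\delta$. Its probability is at most $8\delta$. Altogether, each window deviates from (3) with probability at most $12N\delta$.

**Conclusion.** For $n\ge n_0$, start the ideal network from the LIF pattern $x^{n-n_0}$ and drive it with the same variables $Y$. The two networks agree through cycle $n$ except with probability

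$$12N\delta n_0+\varepsilon/4=\varepsilon/2.$$

By (6), the ideal visible state at cycle $n$ is within $\varepsilon/2$ of $p_B$.

Finally, $\ln(1/\min p_B)\le K+\sum_k|b_k|+\sum_{k<j}|W_{kj}|$. Hence $n_0$, $B$, $1/w$ and $g_0$ can all be bounded by polynomials in $\Lambda$, and $T=O(\ln\Lambda)$. This proves Theorem 5. ∎
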